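# Convergence Diagnostics for Stochastic Gradient Descent without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-size diagnostics for Stochastic Gradient Descent (SGD) are usually analysed for unbiased, independent noise, but they are applied to a single trajectory whose noise is unknown. We show that convex problems need no probabilistic model. We prove a dimension-free bias-variance decomposition that holds on every trajectory, and in which the gradient errors enter only through their sums over time windows. It is optimal. Suppose that $h$ consecutive errors always have a sum of norm at most $\omega(h)$, with $\omega$ concave and $\omega(1)\le G$. Then the minimax error for $G$-Lipschitz convex functions on a ball of radius $R$ is of order
$$\frac{R}{\sqrt n}\Big(G+\sum_{2^j\le n}2^{-j/2}\omega(2^j)\Big),$$
and plain SGD attains it. In particular, errors that merely cancel as fast as independent ones cost exactly a factor $\log n$. We then show that the distance-based test of Pesme, Dieuleveut and Flammarion (2020) restarts too early, and we replace it with a multi-scale distance statistic. The resulting algorithm attains the optimal convex and strongly convex rates, up to a $\log\log n$ factor in the number of iterations. It knows neither $\omega$, nor the strong convexity constant, nor the distance to the optimum.

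## 1 Introduction

SGD is the standard way to fit large models, and its step size is still mostly set by hand. A natural way to automate this choice is to watch the iterates and react when they stop making progress. Pesme et al. (2020) showed what such a *convergence diagnostic* could achieve. For a smooth, $\mu$-strongly convex objective and unbiased noise of variance $\sigma^2$, an oracle that detects saturation forgets the initial condition exponentially fast and then reaches a squared distance $O(\sigma^2/\mu^2n)$ to the optimum. They proposed to imitate the oracle by tracking the distance travelled since the last restart, and left open whether this test restarts at adequate times.

There is a second difficulty. Data may be read in a fixed order or come from a time series, gradients may be compressed, and errors may react to the iterates. The right step size depends on all these effects, and the user knows them no better than $\mu$. We therefore ask what SGD and a diagnostic can guarantee *on each trajectory*, given only that the errors partly cancel over time.

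Convergence diagnostics originate with Pflug (1983) and were revisited by Chee and Toulis (2018). Sordello et al. (2019) split the trajectory, and Li and Xie (2025) couple two trajectories. These works analyse unbiased noise and do not show that their tests attain the oracle rate. Under the same type of noise, adaptation to $\mu$ is possible by other means, such as exponential schedules (Vaswani et al., 2022) or a bisection on the step size combined with restarts (Carmon and Hinder, 2022). We borrow the outer structure of our algorithm from the latter.

Dependent data are usually handled through mixing conditions (Duchi et al., 2012; Agarwal and Duchi, 2013; Dorfman and Levy, 2022; see also Fort et al., 2026). Chandak et al. (2026) treat long-range dependence for strongly monotone Lipschitz operators, with tuned steps and constants that grow with the condition number. Analyses of inexact gradients (Schmidt et al., 2011; Devolder et al., 2014) are deterministic, but they gain nothing from cancellation.

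Deterministic conditions on sums of errors are classical in asymptotic theory (Kushner and Clark, 1978; Delyon, 1996). Closest to our setting, Lu et al. (2022) obtain finite-time bounds for smooth problems from averages of consecutive errors, and Koloskova et al. (2023) study linearly correlated noise, also under smoothness. To our knowledge, the optimal rate under a cancellation condition was not known.

Our contributions are the following.

- We prove a bias-variance decomposition for constant step-size SGD that holds for arbitrary errors (Theorem 4).
- We show that no algorithm improves on it, for any rate of cancellation (Theorem 6).
- We answer the question of Pesme et al. (2020) in the negative, for their test with its clock reset at each restart (Proposition 7).
- We give a diagnostic that is valid on every trajectory, and deduce nearly optimal rates without tuning (Theorems 9 and 10).

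Section 2 gives the setting, and Section 3 the decomposition and the lower bound. Section 4 concerns the existing test and Section 5 the new one. Complete proofs are in the appendix.

## 2 Preliminaries

Let $f$ be convex on a closed convex set $\mathcal W\subset\mathbb R^d$, with a minimizer $\theta^*$ and minimum $f_*$. We consider the recursion
$$\theta_k=\Pi_{\mathcal W}\big(\theta_{k-1}-\gamma f_k'(\theta_{k-1})\big),\tag{1}$$
and write $\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k$. The losses $f_k$ may depend on the iterates in any way.

**Assumption 1 (Convex losses).** There are $L,G\ge0$ such that, for all $k$ and all $\theta,\eta\in\mathcal W$,
$$0\le f_k(\eta)-f_k(\theta)-\langle f_k'(\theta),\eta-\theta\rangle\le \tfrac L2\|\eta-\theta\|^2+2G\|\eta-\theta\|.$$

This covers convex losses that are $L$-smooth, $G$-Lipschitz, or a sum of the two. All step sizes satisfy $\gamma L\le1$.

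A *window* is a set of consecutive times $P=(s,t]=\{s+1,\dots,t\}$. Its *discrepancy* $\Delta(P)$ is the Lipschitz constant of $\sum_{k\in P}(f_k-f)$ on $\mathcal W$, which we assume finite.

If $f$ itself satisfies the inequalities of Assumption 1, then *every* run of SGD on $f$ fits this framework. Indeed, let $\xi_k$ be the error in the $k$-th gradient, whatever its origin, and take $f_k=f+\langle\xi_k,\cdot\rangle$. Then $\Delta(P)\le\|\sum_{k\in P}\xi_k\|$.

Let $\mathcal D_j(P)$ be the set of *dyadic* windows $(i2^j,(i+1)2^j]$ contained in $P$, with time counted from the start of the run. We measure the noise and the motion at scale $2^j$ by
$$W_j(P)^2=\sum_{J\in\mathcal D_j(P)}\Delta(J)^2,\qquad V_j(P)^2=\sum_{(a,b]\in\mathcal D_j(P)}\|\theta_b-\theta_a\|^2 ,$$
and we set
$$\mathcal N(P)=2G\sqrt{|P|}+\sum_{j\ge0}W_j(P),\qquad V(P)=\max_{j\ge0}V_j(P).$$
The *noise level* $\mathcal N$ is hidden, whereas $V$ is observable. We omit $P$ when it is the whole run. The next two assumptions serve only to turn pathwise bounds into rates.

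**Assumption 2 (Cancellation).** For every window, $\Delta(P)\le\omega(|P|)$, where $\omega:\mathbb N\to\mathbb R_+$ is nondecreasing and concave with $\omega(0)=0$.

Under this assumption,
$$\mathcal N(P)\le\sqrt{|P|}\,\sigma_{|P|},\qquad\text{where}\quad \sigma_n=2G+\sum_{2^j\le n}2^{-j/2}\omega(2^j).\tag{2}$$
We say that Assumption 2 holds *in mean square* if $\mathbb E\,\Delta(P)^2\le\omega(|P|)^2$. Unbiased errors of variance at most $\sigma^2$ satisfy this with $\omega(h)=\sigma\sqrt h$.

**Assumption 3 (Growth).** There are $\mu>0$ and $p\ge2$ such that $f(\theta)-f_*\ge\frac\mu p\|\theta-\theta^*\|^p$ on $\mathcal W$.

Strong convexity gives $p=2$ and uniform convexity gives $p>2$. Throughout, $C$ denotes a universal constant that may change from line to line.

## 3 Bias-variance decomposition on a single trajectory

### 3.1 Upper bound

**Theorem 4.** *Consider recursion (1) under Assumption 1. Let $P=(s,t]$ be a window and let $u\in\mathcal W$. Define $b\ge0$ by*
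$$b^2=\|\theta_s-u\|^2+2\gamma|P|\Big(f(u)-\min_{k\in P}f(\theta_k)\Big)_+ ,$$
*and let $A=b+40\gamma\mathcal N(P)$. Then*
$$\max_{s\le k\le t}\|\theta_k-u\|\le A,\qquad 2\gamma\sum_{k\in P}\big(f(\theta_k)-f(u)\big)\le A^2,\qquad V(P)\le3A.$$
*In particular,*
$$f(\bar\theta_n)-f_*\le\frac{(\|\theta_0-\theta^*\|+40\gamma\mathcal N)^2}{2\gamma n}.$$

*Sketch of proof.* Errors that cancel can only do harm if the iterates move along with them. Dyadic chaining bounds this effect by roughly $\mathcal N V$. The main point is that $V$ in turn bounds itself. We compare the iterates of each block with the best iterate of the previous block. The function values telescope, and we are left with $V^2\lesssim b^2+\gamma\mathcal NV$ up to similar terms. See Appendix A. ∎

The chaining is that of the Rademacher–Menshov inequality (Kashin and Saakyan, 1989). Using an earlier iterate as comparator is an idea of Shamir and Zhang (2013). Savaré (1996) proved a regularity estimate in the same spirit for evolution inequalities in continuous time.

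**Corollary 5.** *Let Assumptions 1 and 2 hold and let $R\ge\|\theta_0-\theta^*\|$.*

*(a) With $\gamma=\min\{1/L,\ R/(40\sigma_n\sqrt n)\}$,*
$$f(\bar\theta_n)-f_*\le\frac{2LR^2}{n}+\frac{80R\sigma_n}{\sqrt n}.$$

*(b) Under Assumption 3 with $p=2$, for any admissible $\gamma$ and $h=\lceil4/(\gamma\mu)\rceil$,*
$$\|\theta_n-\theta^*\|\le2^{-\lfloor n/h\rfloor}R+160\,\gamma\sqrt h\,\sigma_h .$$

When $\gamma\mu\le1$, the square of the last term is $O(\gamma\sigma_h^2/\mu)$. This is the classical trade-off (Needell et al., 2014), with $\sigma_h$ in place of the standard deviation and without any expectation.

### 3.2 Optimality for every rate of cancellation

**Theorem 6.** *Let $\omega$ be as in Assumption 2, let $G,R>0$ with $G\ge\omega(1)$, and let $n\ge1$. Let $\mathcal W$ be the centred ball of radius $R$ in $\mathbb R^d$, with $d$ large enough. Consider any algorithm, possibly randomized, that makes $n$ gradient queries in $\mathcal W$ and returns $\hat\theta\in\mathcal W$.*

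*There are a $G$-Lipschitz convex function $f$ and errors $\xi_k$, depending on the queries made so far, with the following two properties. First, $\|\sum_{k\in P}\xi_k\|\le\omega(|P|)$ for every window $P$. Second, with probability at least $9/10$,*
$$f(\hat\theta)-f_*\ge\frac{R\sigma_n}{20\sqrt n}.$$
*For $R=\sigma_n/(20\mu\sqrt n)$, the same holds for the $\mu$-strongly convex objective $f+\frac\mu2\|\cdot\|^2$, with lower bound $\sigma_n^2/(800\mu n)$.*

*Sketch of proof.* The function is a maximum of linear forms, each spread over many orthogonal directions. At time $t$ the errors hide all directions after the $t$-th. Once a direction is revealed, the errors return what they hid in it, in reverse order. The sums over windows then stay small at all scales simultaneously. See Appendix B. ∎

Thus $R\sigma_n/\sqrt n$ is the minimax rate, up to universal constants. The table gives its order for $G=\sigma$, with constants that may depend on $H$.

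| $\omega(h)$ | Typical source | Minimax rate |
|---|---|---|
| $\sigma\min(h,N)$, $N\le n$ | passes over $N$ losses, in any order | $R\sigma\sqrt{N/n}$ |
| $\sigma h^H$, $H<1/2$ | negatively correlated errors | $R\sigma/\sqrt n$ |
| $\sigma\sqrt h$ | square-root cancellation | $R\sigma\log n/\sqrt n$ |
| $\sigma h^H$, $1/2<H\le1$ | long memory, bias | $R\sigma\, n^{H-1}$ |

Two consequences stand out.

- The noiseless rate $n^{-1/2}$ survives if and only if $\sum_j2^{-j/2}\omega(2^j)<\infty$.
- When $\omega(h)=\sigma\sqrt h$, averaging estimates a mean to accuracy $\sigma/\sqrt n$. Optimizing is therefore harder than averaging by a factor $\log n$. No such gap exists for independent noise.

## 4 Early restarts of the slope test

The step sizes in Corollary 5 depend on unknown quantities, so we turn to diagnostics. The test of Pesme et al. (2020) has parameters $q>1$, $\tau\in(0,2]$ and $k_0$. We count time from the last restart $\theta_0$ and let $n_k=\lfloor q^k\rfloor$. The test fires at the first time $T=n_{k+1}$, with $k\ge k_0$, such that
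$$\|\theta_{n_{k+1}}-\theta_0\|^2<q^{\tau}\|\theta_{n_k}-\theta_0\|^2 .$$
An adequate restart time is of order $1/\gamma$. We examine $T$ in the regime that those authors use to reject Pflug's test.

**Proposition 7.** *Let $f$ be a positive definite quadratic form on $\mathcal W=\mathbb R^d$. Let the errors be i.i.d. and centred, with finite nonzero covariance. Draw $\theta_0$ from the stationary law for the step size $\gamma/r$, where $r\in(0,1)$, and run SGD with step size $\gamma$. If $n_\gamma\to\infty$ as $\gamma\to0$, however slowly, then*
$$\lim_{\gamma\to0}\mathbb P(T\le n_\gamma)=1.$$

The proof is in Appendix C. After a restart the iterates resemble a random walk, whose distance to the origin sometimes decreases by chance. The result is asymptotic and concerns a fixed dimension, so it does not contradict the experiments of Pesme et al. (2020). It suggests using more than two distances, and making false alarms harmless.

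## 5 A multi-scale distance statistic

Consider a run of length $m$, a power of two. The quantity $V_j^2$ is the mean squared displacement over $2^j$ steps, extrapolated linearly to $m$ steps. It predicts the squared distance that a free random walk would cover. We declare saturation when the run covers much less than this.

**Algorithm 1: Multi-scale diagnostic.** *Input:* $\theta_0,\dots,\theta_m$.

1. Compute $V=\max_jV_j$ and $\rho=\min_{m/2\le t\le m}\|\theta_t-\theta_0\|$.
2. Call the run *saturated* if $V>16\rho$.

The test is scale-free. It can be computed online, with $O(d)$ amortized operations per step and $O(d\log m)$ memory. We use it to search for a step size at the edge of saturation. Fix any $\gamma_0>0$ with $\gamma_0L\le1$.

**Algorithm 2: Round$(x,m)$.**

1. Set $\mathrm{lo}=-1$ and $\mathrm{hi}=\log_2m+1$.
2. While $\mathrm{hi}-\mathrm{lo}>1$, let $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and perform *run $j$*: $m$ steps of (1) from $x$, on new losses, with step size $\gamma_02^{-j}$. Set $\mathrm{lo}=j$ if it is saturated and $\mathrm{hi}=j$ otherwise.
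3. Select run $\min(\mathrm{hi},\log_2m)$ and return its average $\bar\theta_m$.

The verdicts need not be monotone in $j$, and different runs may meet unrelated errors. The following guarantee holds regardless.

**Proposition 8.** *Let Assumption 1 hold. Let $R=\|x-\theta^*\|$, and let $\zeta$ be the largest value of $\mathcal N/m$ among the runs of Round$(x,m)$. For the selected run, set*
$$\bar F=\frac1m\sum_{k=1}^m\big(f(\theta_k)-f_*\big),\qquad \bar R=\frac1m\sum_{k=1}^m\|\theta_k-\theta^*\|.$$
*Then*
$$\bar F\le\frac{R^2}{2\gamma_0m}+C\zeta\,(R+\bar R+\gamma_0\zeta).\tag{3}$$

*Sketch of proof.* Each verdict certifies something. An unsaturated run has moved too little to follow the errors, so its variance term is small. A saturated run shows that any run from $x$ with a smaller step size moves no more than the noise can explain, so the bias term of that run is small. The bisection finds two neighbouring runs that provide both certificates. See Appendix D. ∎

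**Algorithm 3: Diagnostic-based SGD.** *Input:* $\theta_0$, $\gamma_0$ and a budget $n\ge16$.

1. Let $\ell_n=\lceil\log_2(\log_2n+2)\rceil$, and let $M$ be the largest power of two with $4\ell_nM\le n$.
2. Run $\lfloor n/2\rfloor$ steps with step size $\gamma_0$, and let $x$ be the last iterate.
3. For $m=1,2,4,\dots,M$, set $x\leftarrow\text{Round}(x,m)$. Return $\hat\theta_n=x$.

A round makes at most $\ell_n$ runs. We reserve $\ell_n$ consecutive windows of length $m$ for it and discard those left unused. The algorithm then uses at most $n$ losses, and $M>n/(8\ell_n)$.

When $p=2$, we write $\kappa=1/(\gamma_0\mu)$. We let $K$ be the smallest power of two with $K\ge C_0\kappa$, where $C_0$ is a large universal constant.

**Theorem 9.** *Let Assumptions 1 and 2 hold and let $\varepsilon=\sigma_M/\sqrt M$, so that $\varepsilon\le\sqrt{8\ell_n}\,\sigma_n/\sqrt n$.*

*(a) If $\mathcal W$ has diameter $D$, then*
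$$f(\hat\theta_n)-f_*\le C\Big(D\varepsilon+\frac{D^2}{\gamma_0M}+\gamma_0\varepsilon^2\Big).$$

*(b) If in addition Assumption 3 holds, then $D\varepsilon$ can be replaced by $(\varepsilon^p/\mu)^{1/(p-1)}$.*

*(c) For any $\mathcal W$, if Assumption 3 holds with $p=2$, $\kappa\ge1$ and $M\ge2K$, then*
$$f(\hat\theta_n)-f_*\le C\mu\,e^{-n/(8\kappa)}\|\theta_0-\theta^*\|^2+\frac{C\varepsilon^2}{\mu}.$$

For smooth losses the finest scales can be removed. In the *batched variant* of Algorithm 3, run $j$ averages its $m$ losses in consecutive groups of $2^j$, and makes $m2^{-j}$ steps of size $\gamma_0$. Algorithm 1 is applied to these steps.

**Theorem 10.** *In the setting of Theorem 9(c), suppose that $G=0$ and $\mathcal W=\mathbb R^d$. The batched variant satisfies*
$$\|\hat\theta_n-\theta^*\|^2\le Ce^{-n/(8\kappa)}\|\theta_0-\theta^*\|^2+\frac{C\varepsilon^2}{\mu^2},\qquad\text{now with}\quad\varepsilon=\frac1M\sum_{2^l\le K}2^{l/2}\omega(M2^{-l}).$$

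Several comments are in order.

- **Optimality.** The algorithm knows none of $\omega$, $G$, $\mu$, $p$ and $D$. By Theorem 6, when $G\ge\omega(1)$ the terms $D\varepsilon$ and $\varepsilon^2/\mu$ in Theorem 9 are the best that a fully informed method can guarantee with $M\asymp n/\log\log n$ gradients.
- **Random errors.** If Assumption 2 holds only in mean square, Theorems 9 and 10 hold in expectation, with $\varepsilon$ multiplied by $\sqrt{\ell_n}$.
- **Unbiased noise.** For uniformly bounded variance, Theorem 10 gives the oracle rate $\sigma^2/(\mu^2n)$ with exponential forgetting, up to a factor $\ell_n^2\log^2K$. Martingale arguments are sharper in this special case.
- **Long memory.** Autocovariances of order $\sigma^2h^{-\delta}$, with $0<\delta<1$, give a squared distance of order $\sigma^2/(\mu^2n^\delta)$, up to powers of $\ell_n$. The exponent is that of Chandak et al. (2026). Here it needs neither smoothness nor tuning, and this term contains no condition number.
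- **Fast cancellation.** For bounded $\omega$, Theorem 10 gives a squared distance of order $\ell_n^2/n^2$, which is faster than independent noise allows.

## Conclusion

For convex problems, the performance of SGD can be bounded trajectory by trajectory from the way its errors cancel across time scales. This gives the minimax rate on Lipschitz functions for every rate of cancellation. The distances travelled at the same scales are observable, and they suffice to choose the step size.

Our algorithm differs from a pure step decay: it may increase the step size, and it returns an average. Its constants are large and we have not optimized them. We do not know whether the $\log\log n$ factor is necessary, nor whether the dependence on $\kappa$ in Theorem 10 is optimal.

## Organization of the Appendix

Appendix A proves Theorem 4 and Corollary 5. Appendix B proves Theorem 6, and Appendix C proves Proposition 7. Appendix D proves the results of Section 5.

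## A Proof of the bias-variance decomposition

Write $e_k=f_k-f$ and $e_J=\sum_{k\in J}e_k$. Set $W_{-1}(P)=2G\sqrt{|P|}$ and $V_{-1}=V_0$, so that $\mathcal N=\sum_{j\ge-1}W_j$. Each $W_j(P)$ and $V_j(P)$ is nondecreasing in $P$.

### A.1 Chaining

Every window is the disjoint union of its maximal dyadic subwindows, and at most two of these have any given length.

**Lemma 11.** *Let $P=(s,t]$ and $u\in\mathcal W$. Let $r$ bound $\|\theta_k-u\|$ at the right endpoints $k$ of the maximal dyadic subwindows of $P$. For any sequence $(\theta_k)$ in $\mathcal W$,*
$$\Big|\sum_{k\in P}\big(e_k(\theta_k)-e_k(u)\big)\Big|\le\sum_{j\ge0}W_j(P)\big(V_j(P)+\sqrt2\,r\big).\tag{4}$$
*If the sequence follows (1) and Assumption 1 holds, then*
$$\|\theta_t-u\|^2+2\gamma\sum_{k\in P}\big(f(\theta_k)-f(u)\big)\le\|\theta_s-u\|^2+2\gamma\sum_{j\ge-1}W_j(P)\big(V_j(P)+\sqrt2\,r\big).\tag{5}$$

*Proof.* For a dyadic window $J=(a,b]$, let $B_J=\sum_{k\in J}(e_k(\theta_k)-e_k(\theta_b))$. This vanishes when $|J|=1$. If $J$ has halves $J_1=(a,c]$ and $J_2=(c,b]$, then
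$$B_J=B_{J_1}+B_{J_2}+e_{J_1}(\theta_c)-e_{J_1}(\theta_b).$$
The last difference is at most $\Delta(J_1)\|\theta_b-\theta_c\|$ in absolute value.

The sum in (4) equals $\sum_J\big(B_J+e_J(\theta_{\max J})-e_J(u)\big)$, where $J$ ranges over the maximal dyadic subwindows. Unrolling the recursion and applying Cauchy–Schwarz at each scale gives $\sum_J|B_J|\le\sum_{j\ge0}W_j(P)V_j(P)$. Moreover, $\sum_J\Delta(J)\le\sqrt2\sum_{j\ge0}W_j(P)$. This proves (4).

The optimality condition of the projection gives
$$2\gamma\langle f_k'(\theta_{k-1}),\theta_k-u\rangle\le\|\theta_{k-1}-u\|^2-\|\theta_k-u\|^2-\|\theta_k-\theta_{k-1}\|^2 .$$
Use Assumption 1 at $\theta=\theta_{k-1}$, with $\eta=u$ in the lower bound and $\eta=\theta_k$ in the upper bound. Since $\gamma L\le1$, we obtain
$$\|\theta_k-u\|^2+2\gamma\big(f_k(\theta_k)-f_k(u)\big)\le\|\theta_{k-1}-u\|^2+4\gamma G\|\theta_k-\theta_{k-1}\|.$$
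Sum over $k\in P$. The last terms add up to at most $2\gamma W_{-1}(P)V_{-1}(P)$, and (4) then yields (5). ∎

### A.2 Proof of Theorem 4

Let $\nu=\gamma\mathcal N(P)$, $V=V(P)$ and $r=\max_{s\le k\le t}\|\theta_k-u\|$. Let $\underline f$ be the smaller of $f(u)$ and $\min_{k\in P}f(\theta_k)$, and set
$$E=2\gamma\sum_{k\in P}\big(f(\theta_k)-\underline f\big),\qquad Y=b^2+2\nu(V+\sqrt2\,r).$$
Applying (5) to every initial segment of $P$ gives
$$r^2\le Y,\qquad E\le Y.\tag{6}$$

**Bounding the motion.** Choose $j$ with $2^j\le|P|$, $\mathcal D_j(P)$ nonempty and $V_j(P)=V$. Let $h=2^j$, and let $I_1,\dots,I_N$ be the consecutive elements of $\mathcal D_j(P)$. Let $k_i\in I_i$ minimize $f(\theta_k)$ over $I_i$, and call the minimum $m_i$. For $i\ge2$, define
$$P_i=(k_{i-1},\max I_i],\qquad r_i=\max_{k\in P_i}\|\theta_k-\theta_{k_{i-1}}\|,\qquad z_i=2\gamma\sum_{l\ge-1}W_l(P_i)\big(V_l(P_i)+\sqrt2\,r_i\big).$$

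Apply (5) with comparator $\theta_{k_{i-1}}$ to the initial segments of $P_i$. The right-hand side is at most $z_i$. On the left, the terms $f(\theta_k)-m_{i-1}$ are nonnegative for $k\in I_{i-1}$, and are at least $m_i-m_{i-1}$ for $k\in I_i$. The segment attaining $r_i$ and the full window $P_i$ give, respectively,
$$r_i^2\le z_i+2\gamma h(m_{i-1}-m_i)_+,\qquad 2\gamma h(m_i-m_{i-1})\le z_i .$$
Whatever the sign of $m_{i-1}-m_i$, it follows that
$$r_i^2\le2z_i+2\gamma h(m_{i-1}-m_i).\tag{7}$$

Let $X^2=\sum_{i\ge2}r_i^2$. The last terms in (7) telescope to $2\gamma h(m_1-m_N)\le E$. Each time belongs to at most two of the windows $P_i$, so
$$\sum_iW_l(P_i)^2\le2W_l(P)^2,\qquad \sum_iV_l(P_i)^2\le2V^2.$$
By Cauchy–Schwarz, $\sum_iz_i\le4\nu(V+X)$. Finally, the displacement across $I_1$ is at most $2r$, and that across $I_i$ is at most $2r_i$. Hence
$$X^2\le Y+8\nu(V+X),\qquad V^2\le4r^2+4X^2 .$$

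**Conclusion.** Let $Z=\max(\sqrt Y,X)$. Then $r\le Z$ and $V\le2\sqrt2\,Z$, so
$$Z^2\le b^2+(22\sqrt2+8)\nu Z\le b^2+40\nu Z .$$
Thus $Z\le b+40\nu=A$. Together with (6), this gives the three inequalities. The last statement follows by taking $u=\theta^*$ and using Jensen's inequality. ∎

### A.3 Proof of Corollary 5

For (a), inequality (2) gives $40\gamma\mathcal N\le R$. The error is therefore at most $2R^2/(\gamma n)$.

For (b), let $\nu=\gamma\sqrt h\,\sigma_h$. Consider a window $(s,s+h]$ and let $R_s=\|\theta_s-\theta^*\|$. Theorem 4 gives
$$\gamma\mu\sum_{k=s+1}^{s+h}\|\theta_k-\theta^*\|^2\le(R_s+40\nu)^2.$$
Since $\gamma\mu h\ge4$, some iterate of the window is within $(R_s+40\nu)/2$ of $\theta^*$. Applying Theorem 4 from that iterate gives $R_{s+h}\le R_s/2+60\nu$. We iterate over the complete windows. The remaining steps add at most $40\nu$. ∎

## B Proof of the lower bound

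We start from the resisting oracle of Nemirovski and Yudin (1983), with random directions as in Woodworth and Srebro (2017). For $\omega(h)=\sigma\sqrt h$, the errors below resemble the Hilbert matrix used to show that the Rademacher–Menshov inequality is sharp.

**The weights.** Let $d_h=\omega(h)-\omega(h-1)$ for $1\le h\le n$, let $d_{n+1}=0$, and let $\lambda_h=d_h-d_{h+1}$. These numbers are nonnegative, and
$$\omega(m)=\sum_{h=1}^n\lambda_h\min(m,h)\qquad\text{for }m\le n.\tag{8}$$
Set $\beta_h=\lambda_h/(2\sqrt h)$ and, for $k\in\mathbb Z$,
$$c_k=\tfrac G2\,\mathbf 1\{k=0\}+\sum_{h=1}^n\beta_h\mathbf 1\{0\le k<h\}.$$
Then $\|c\|_2\le G/2+\omega(1)/2\le G$. Since $\sum_{j\ge0}2^{-j/2}\min(2^j,h)\le7\sqrt h$, identity (8) also gives
$$S:=\sum_kc_k=\frac G2+\frac12\sum_h\lambda_h\sqrt h\ge\frac{\sigma_n}{14}.$$

**The function.** Let $v_1,\dots,v_{2n}$ be orthonormal and let $\eta>0$. Define
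$$a_i=\sum_sc_{s-i}v_s,\qquad f(x)=\max_{1\le i\le n+1}\big(\langle a_i,x\rangle-i\eta\big).$$
This function is convex and $G$-Lipschitz. We take $f'(x)=a_{i(x)}$, where $i(x)$ is the first maximizing index. The point $u=-R(2n)^{-1/2}\sum_sv_s$ has norm $R$ and satisfies $f(u)\le-RS/\sqrt{2n}$.

**The errors.** For any sequence $\mathbf i=(i_1,\dots,i_n)$ with $1\le i_t\le t$, let
$$\xi_t=-\sum_{s>t}c_{s-i_t}v_s+\sum_{t/2<s<t}c_{s-i_{2s-t}}v_s .$$
This vector depends only on $i_1,\dots,i_t$, and $a_{i_t}+\xi_t$ is a linear combination of $v_1,\dots,v_t$. At the $t$-th query $x_t$, the oracle sets $i_t=\min(t,i(x_t))$ and returns $f'(x_t)+\xi_t$.

We now check the cancellation. The weight $c_0$ never occurs in $\xi_t$. We can therefore write $\xi_t=\sum_h\xi_t^h$, where $\xi^h_t$ is built in the same way from the weights $\beta_h\mathbf 1\{0\le k<h\}$.

Fix $h$ and $s$. The function $t\mapsto\langle\xi_t^h,v_s\rangle$ takes values in $[-\beta_h,0]$ for $t<s$ and in $[0,\beta_h]$ for $t>s$. Because $i_t\le t$, it vanishes unless $0<|t-s|<h$. Its values at $s-l$ and $s+l$ are opposite whenever both times lie in $[1,n]$.

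Its sum over a window $P\subset[1,n]$ is thus zero if $[s-h+1,s+h-1]$ is contained in $P$ or disjoint from $P$. This leaves at most $4h$ values of $s$. For each of them, the sum has absolute value at most $\beta_h\min(|P|,h)$. Hence
$$\Big\|\sum_{t\in P}\xi_t\Big\|\le\sum_h2\sqrt h\,\beta_h\min(|P|,h)=\omega(|P|).$$

**The algorithm does not find the hidden directions.** Draw $(v_s)$ uniformly among orthonormal families, and write $x_{n+1}=\hat\theta$. For a fixed sequence $\mathbf i$, let $x_1^{\mathbf i},\dots,x_{n+1}^{\mathbf i}$ be the points that the algorithm produces when it is fed the answers $a_{i_t}+\xi_t$.

The point $x_t^{\mathbf i}$ depends only on the algorithm's seed and on $v_1,\dots,v_{t-1}$. Given these, each $a_i$ with $i\ge t$ is uniform on a sphere of radius at most $G$, in a subspace of dimension at least $d-n$. So
$$\mathbb E\langle a_i,x_t^{\mathbf i}\rangle^2\le \frac{G^2R^2}{d-n}.$$
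There are finitely many triples $(\mathbf i,t,i)$. For large $d$, with probability at least $9/10$, we therefore have
$$|\langle a_i,x_t^{\mathbf i}\rangle|\le\eta/3\qquad\text{for all }\mathbf i\text{ and all }t\le i\le n+1.\tag{9}$$
By Fubini's theorem, we can fix $(v_s)$ so that (9) has probability at least $9/10$ over the seed.

On this event, $i(x_t)\le t$ for all $t$, by induction. Indeed, if this holds before time $t$, then $x_t$ is one of the points $x_t^{\mathbf i}$. By (9), the $t$-th term of the maximum then strictly exceeds all later terms.

At $t=n+1$, (9) gives $f(\hat\theta)\ge-(n+2)\eta$. Since $14\sqrt2<20$, choosing $\eta$ small enough gives
$$f(\hat\theta)-f(u)\ge\frac{R\sigma_n}{20\sqrt n}.$$

Adding $\frac\mu2\|\cdot\|^2$ to $f$ gives the algorithm no information, and lowers this difference by at most $\mu R^2/2$. The stated choice of $R$ leaves $\sigma_n^2/(800\mu n)$. ∎

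## C Analysis of the slope test

Let $S_t=\xi_1+\dots+\xi_t$ and $A_k=\{\|S_{n_{k+1}}\|^2<q^\tau\|S_{n_k}\|^2\}$. Let $B$ be a Brownian motion with the covariance of the errors. By the central limit theorem,
$$\liminf_k\mathbb P(A_k)\ge\mathbb P\big(\|B_q\|^2<q^\tau\|B_1\|^2\big)>0.$$
So infinitely many $A_k$ occur with positive probability. This event is invariant under finite permutations of the errors. By the Hewitt–Savage zero-one law, it has probability one. For each $\delta>0$, there is therefore a $k_1$ such that $\bigcup_{k_0\le k\le k_1}A_k$ has probability at least $1-\delta$.

The stationary law satisfies $\mathbb E\|\theta_0-\theta^*\|^2=O(\gamma)$. Hence, for each fixed $t$, $(\theta_t-\theta_0)/\gamma\to-S_t$ in probability as $\gamma\to0$. The test is scale-invariant, and the union above is an open condition on finitely many of the $S_t$. Thus $\liminf_{\gamma\to0}\mathbb P(T\le n_{k_1+1})\ge1-\delta$. Since $n_\gamma\to\infty$, Proposition 7 follows. ∎

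## D Proofs for the multi-scale statistic

### D.1 What saturation certifies

**Lemma 12.** *Consider two runs from the same point $x$, possibly identical. Suppose that their step sizes and lengths satisfy $\gamma'm'\le\gamma m$, and that their noise levels satisfy $\gamma\mathcal N\le\nu$ and $\gamma'\mathcal N'\le\nu$. Let $\rho$ be the statistic of the first run and $V'$ that of the second. Then*
$$V'\le15\rho+1800\nu.$$
*Consequently, if the first run is saturated, then $V'\le C\nu$.*

*Proof.* Let $t\in[m/2,m]$ attain $\rho$, and let $y=\theta_s$ minimize $f$ among $\theta_1,\dots,\theta_t$. If $s<t$, Theorem 4 on $(s,t]$ with $u=y$ has $b=0$. In all cases $\|\theta_t-y\|\le40\nu$, and so $\|x-y\|\le\rho+40\nu$.

Set $a=\rho+80\nu$. Theorem 4 on $(0,t]$ with $u=y$ gives
$$\max_{0\le k\le t}\|\theta_k-y\|\le a,\qquad V((0,t])\le3a.$$

Now take any $u\in\mathcal W$. We have $\|x-u\|^2-\|\theta_t-u\|^2\le2\rho\|x-u\|$, so (5) on $(0,t]$ gives
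$$2\gamma t\big(f(y)-f(u)\big)\le2\rho\|x-u\|+2\nu\big(3a+\sqrt2(a+\|y-u\|)\big)\le2a(a+\|y-u\|).$$
Since $\gamma'm'\le2\gamma t$, we deduce
$$2\gamma'm'\big(f(y)-f(u)\big)_+\le4a(a+\|y-u\|).\tag{10}$$

Apply Theorem 4 to the whole second run with comparator $y$, and let $b$ be the corresponding quantity. All iterates of that run lie within $b+40\nu$ of $y$. Taking its best iterate as $u$ in (10), we get
$$b^2\le a^2+4a(a+b+40\nu).$$
This reads $(b-5a)(b+a)\le160a\nu$, so $b\le5a+160\nu$. Therefore $V'\le3(b+40\nu)\le15\rho+1800\nu$.

If the first run is saturated, apply this bound with both runs equal to it. We get $16\rho<15\rho+1800\nu$. Thus $\rho<1800\nu$, which proves the last claim. ∎

### D.2 Proof of Proposition 8

Let $\gamma$, $V$ and $\rho$ refer to the selected run. The window $(0,m]$ is dyadic, so $\|\theta_m-x\|\le V$. We can then apply (5) with $u=\theta^*$ and $r=R+V$, which gives
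$$\bar F\le\frac{\min(R^2,2RV)}{2\gamma m}+3\zeta(R+V).\tag{11}$$
If the run is unsaturated, then
$$V\le16\rho\le16\Big(R+\min_{m/2\le t\le m}\|\theta_t-\theta^*\|\Big)\le16(R+2\bar R).\tag{12}$$
The bisection can end in three ways.

- **$\mathrm{hi}=0$.** The run is unsaturated and $\gamma=\gamma_0$. Inequalities (11) and (12) give (3).
- **$1\le\mathrm{hi}\le\log_2m$.** The run is unsaturated, and a run with step size $2\gamma$ is saturated. Lemma 12 with $\nu=2\gamma m\zeta$ gives $V\le C\gamma m\zeta$. The first term of (11) is then at most $C\zeta R$, and (12) bounds the second.
- **$\mathrm{hi}=\log_2m+1$.** The run is saturated and $\gamma m=\gamma_0$. Lemma 12 gives $V\le C\gamma_0\zeta$, and (11) gives $\bar F\le C\zeta(R+\gamma_0\zeta)$. ∎

### D.3 Proof of Theorem 9

Let $\varepsilon_m=\sigma_m/\sqrt m$. By (2), the round of length $m$ has $\zeta\le\varepsilon_m$. Also $\varepsilon_{m/2}\le\sqrt2\,\varepsilon_m$. Let $\bar F_m$ be the value of $\bar F$ in that round. By convexity, it bounds the error of the round's output.

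**(a)** Apply (3) to the last round, with $R,\bar R\le D$.

**(b)** For $m\ge2$, Assumption 3 and Jensen's inequality give $\frac\mu pR^p\le\bar F_{m/2}$ and $\frac\mu p\bar R^p\le\bar F_m$. Since $p\ge2$, Young's inequality gives, for $z\ge0$,
$$C\zeta z\le\frac{\mu}{8p}z^p+C'(\zeta^p/\mu)^{1/(p-1)},$$
with $C'$ universal. Thus (3) implies
$$\bar F_m\le\tfrac17\bar F_{m/2}+C\phi_m,\qquad\text{where}\quad\phi_m=(\varepsilon_m^p/\mu)^{1/(p-1)}+\frac{D^2}{\gamma_0m}+\gamma_0\varepsilon_m^2 .$$
For $m=1$, (3) gives $\bar F_1\le C\phi_1$, because $2D\varepsilon_1\le D^2/\gamma_0+\gamma_0\varepsilon_1^2$. Since $\phi_{m/2}\le2\phi_m$, induction gives $\bar F_M\le C\phi_M$.

**(c)** Let $R_m$ be the distance to $\theta^*$ after the round of length $m$, and let $a=4e^{-n/(16\kappa)}\|\theta_0-\theta^*\|$.

We apply Corollary 5(b) with $h=\lceil4\kappa\rceil\le5\kappa\le K$. The distance after the first $\lfloor n/2\rfloor$ steps is at most $a+C\gamma_0\sqrt K\sigma_K$. By Theorem 4, a round of length $m$ increases the distance by at most $40\gamma_0\sqrt m\,\sigma_m$. Summing over the rounds with $m\le K$, and using $\gamma_0K\le2C_0/\mu$, we get
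$$R_K\le a+C\varepsilon_K/\mu.\tag{13}$$

For $m\ge2K$, we use $1/(\gamma_0m)\le\mu/C_0$, $\gamma_0\le1/\mu$ and $\bar R^2\le2\bar F_m/\mu$ in (3). For $C_0$ large enough, Young's inequality gives
$$\bar F_m\le\frac{\mu}{32}R_{m/2}^2+\frac{C\varepsilon_m^2}{\mu},\qquad\text{and hence}\qquad R_m\le\tfrac14R_{m/2}+\frac{C\varepsilon_m}{\mu}.\tag{14}$$
Since $\varepsilon_{m/2}\le2\varepsilon_m$, (13) and (14) imply $R_m\le a+C\varepsilon_m/\mu$ for all $m\ge K$. The first inequality of (14) at $m=M$ concludes the proof. ∎

### D.4 Proof of Theorem 10

For $m\ge K$, redefine
$$\varepsilon_m=\frac1m\sum_{2^l\le K}2^{l/2}\omega(m2^{-l}).$$
This leaves $\varepsilon_K$ unchanged, and we still have $\varepsilon_{m/2}\le2\varepsilon_m$.

Averaged losses satisfy Assumption 1. A batched run of $N$ steps on $m$ losses has
$$\frac{\mathcal N}{N}\le\frac1m\sum_{2^l\le N}2^{l/2}\omega(m2^{-l}),\tag{15}$$
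where term $l$ comes from the partition into $2^l$ blocks. In particular $\mathcal N\le\sqrt m\,\sigma_m$, so (13) remains true. It suffices to prove the second inequality of (14) for $m\ge2K$.

Let $N$ be the number of steps of the selected run, and let $R=R_{m/2}$.

**Case $N\le K/2$.** The selected run is not run $0$. By (15), both this run and the run with $2N$ steps have a noise level per step of at most $\varepsilon_m$. The last two cases of Appendix D.2 apply, with $\gamma m$ replaced by $\gamma_0N$. They give $\bar F\le C\varepsilon_m(R+\bar R+\gamma_0\varepsilon_m)$, and (14) follows as before.

**Case $N\ge K$.** Since $N>1$, the selected run is unsaturated. From here on, $f_k$ denotes its averaged losses. Split the run into $K$ blocks $I_i$ of $h=N/K$ steps, and let
$$y_i=\theta_{ih},\qquad Q=\sum_i\sum_{k\in I_i}\|y_i-\theta_{k-1}\|^2.$$
Each window $(k-1,ih]$ with $k\in I_i$ splits into dyadic windows of distinct, increasing lengths. A given dyadic window of length $2^j$ is used by at most $2^j$ values of $k$. By Minkowski's inequality,
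$$Q\le\Big(\sum_{2^j\le h}2^{j/2}V_j\Big)^2\le12hV^2 .$$

There is no projection, so $y_i-y_{i-1}=-\gamma_0\sum_{k\in I_i}f_k'(\theta_{k-1})$. We combine this with
$$\|y_i-\theta^*\|^2\le\|y_{i-1}-\theta^*\|^2+2\langle y_i-y_{i-1},y_i-\theta^*\rangle$$
and with the following consequence of Assumption 1:
$$\langle f_k'(\theta_{k-1}),y_i-\theta^*\rangle\ge f_k(y_i)-f_k(\theta^*)-\tfrac L2\|y_i-\theta_{k-1}\|^2 .$$
Summing over $i$ and using $\gamma_0L\le1$ gives
$$2\gamma_0\sum_i\sum_{k\in I_i}\big(f_k(y_i)-f_k(\theta^*)\big)\le R^2+Q.$$

Apply (4) to the sequence $(y_i)$ and the functions $e_{I_i}$. Only partitions into at most $K$ blocks occur. Replacing $f_k$ by $f$ therefore changes the double sum by at most $3N\varepsilon_m(R+V)$.

Let $\tilde R^2=\frac1K\sum_{i=1}^K\|y_i-\theta^*\|^2$. Assumption 3 and the bound $\gamma_0\mu K\ge C_0$ give
$$\tilde R^2\le\frac{R^2+12V^2}{C_0}+\frac{6\varepsilon_m(R+V)}{\mu}.$$
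Restricting the minimum in (12) to the times $ih$ gives $V\le16(R+2\tilde R)$. For $C_0$ large enough, these two inequalities imply $\tilde R\le R/8+C\varepsilon_m/\mu$. Finally, since $K\ge C_0$,
$$R_m\le\tilde R+\sqrt{Q/N}\le\tilde R+V\sqrt{12/K}\le R/4+C\varepsilon_m/\mu ,$$
again for $C_0$ large enough. ∎

### D.5 Cancellation in mean square

Suppose that Assumption 2 holds in mean square. By Minkowski's inequality, (2) and (15) then hold in $L^2$ on every deterministic window.

The $\ell_n$ windows reserved for a round are deterministic. The maximum of their noise levels per step therefore has $L^2$ norm at most $\sqrt{\ell_n}\,\varepsilon_m$. For Theorem 10, this maximum is taken after keeping only the partitions into at most $K$ blocks.

The recursions of Appendices A.3, D.3 and D.4 hold on each trajectory with these realized levels in place of their bounds. We take $L^2$ norms in the recursions on distances. We take expectations in those on function values, using Jensen's inequality for the exponent $p/(p-1)\le2$. This gives Theorems 9 and 10 in expectation, with $\sqrt{\ell_n}\,\varepsilon$ in place of $\varepsilon$. ∎
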